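# Knowledge Hypergraphs: Pooling Positions in One Softmax Can Defeat Link Prediction

Claude

*Autonomous unpublished manuscript*

## Abstract

HSimplE and HypE are fully expressive models for knowledge hypergraph completion. They are trained with one softmax over corruptions of all positions of a tuple. We show that this objective can lose essentially all the accuracy that the models are able to represent. For every arity $\alpha\ge2$, every number of negatives per position and every $\varepsilon>0$, we construct random worlds in which a one-dimensional score has filtered Hit@1 at least $1-\varepsilon$, while every score sufficiently close to the optimum of the unregularized training loss has mean reciprocal rank at most $\varepsilon+o(1)$. This holds with high probability as the number $M$ of entities grows, in all dimensions from a constant up to $o(M^{\alpha-1}/\log M)$. It holds even if each tuple is either certainly true or true with probability at most $\varepsilon$. Among position-symmetric samplers that draw boundedly many uniform, unfiltered negatives, such worlds exist for every sampler that ever puts two positions in one softmax. On these worlds, the remaining samplers avoid the collapse.

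## 1 Introduction

A *knowledge hypergraph* records facts such as *supplies(factory, part, shop)*, whose relations may take any number of arguments. In *link prediction*, one argument of an unseen fact is hidden and a model ranks the entities that could fill it. Fatemi et al. [2020] proposed the models HSimplE and HypE for this task and proved that both can represent every world. We ask whether this result can be improved to a guarantee for trained models. If a world has an almost perfect representation in low dimension, does minimizing their loss produce a good ranking?

Their loss corrupts each position of a fact $N$ times and places all the corruptions in a single softmax. We call this *pooling*. To see its effect, suppose that a factory supplies a part to nearly every shop. Corrupting the shop then yields other true tuples, which take up much of the softmax. The fact therefore pushes only weakly against corruptions of the factory. A rival tuple with few true neighbors has no such handicap.

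One might expect this bias to be bounded in terms of $N$ and the arity, so that it matters only between tuples of similar plausibility. We show that it can accumulate along a chain of rare facts, until almost surely false tuples outscore certain ones in every position.

Our contributions are: (1) worlds on which training with any pooling sampler takes the mean reciprocal rank (MRR) from nearly 1 to nearly 0, even under arbitrarily faint noise; (2) bounds, matching up to a logarithm, on how far a given share of noise can push the other facts down the ranking; and (3) a proof that samplers without pooling avoid the collapse on these worlds.

All results are asymptotic in the number of entities and use the samplers and dimensions specified in Section 3. They concern approximate global minimizers of the unregularized loss. We make no claim about early stopping, dropout or particular benchmarks.

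## 2 Related Work

The relevant literature falls into three groups.

**Expressivity of hypergraph embeddings.** Full expressivity is known for HSimplE and HypE [Fatemi et al., 2020], RAM [Liu et al., 2021] and ReAlE [Fatemi et al., 2021]. ReAlE keeps the form of loss studied here, whereas RAM uses one softmax per position. The negative results that we know for such models concern representation. Examples are the inability of HypE to represent selection [Fatemi et al., 2021] and rank bottlenecks in knowledge graphs [Badreddine et al., 2025]. In our worlds, a good score is easy to represent and the objective rejects it.

**Consistency of contrastive losses.** Ma and Collins [2018] prove that the sampled softmax is consistent when, given the query, negatives are independent of the answer. Our positive result combines their principle with pseudo-likelihood [Besag, 1975]. Ceylan and Gutmann [2018] allow negatives that depend on the data, compared one at a time. Kamigaito and Hayashi [2021] compute the optima of per-query losses for knowledge graphs. We take from Olmin et al. [2024] the view of a contrastive gradient as one step of a Markov chain. Their chains preserve the model distribution, while ours need not.

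**Biased objectives.** The closest work is the theory of proper local scoring rules [Dawid et al., 2012; Kanamori and Takenouchi, 2016]. It implies that a likelihood normalized over overlapping neighborhoods need not be proper, so we claim no novelty for the existence of a bias. An improper loss can still rank correctly, however. What is new here, to our knowledge, is an unbounded bias from a bounded number of negatives, and its total effect on filtered ranking. The result is similar in spirit to that of Long and Servedio [2010] on noise and boosting. Their example relies on a restricted hypothesis class, whereas our bad ranking is that of the unconstrained population optimum.

## 3 Definition and Notation

We use one relation of arity $\alpha\ge2$ over $M$ entities and omit its name. For a tuple $x$, let $x[i\to e]$ be the result of placing entity $e$ in position $i$. A *score* $\phi$ is a real function on tuples.

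A *query* is a pair $(x,i)$. Its filtered *rank* is one plus the number of false tuples $x[i\to e]$ that $\phi$ places ahead of $x$, with ties broken arbitrarily. MRR is the mean of $1/\text{rank}$ over queries with $x$ in the test set. Hit@1 is the fraction of those queries with rank 1.

**Worlds.** A *block world* has finitely many entity *types*, with positive rational proportions $\mu$. We let $M\to\infty$ through values for which these proportions are exact. A *cell* is an $\alpha$-tuple $u$ of types, and $\mu(u)=\prod_i\mu(u_i)$. Two cells are *adjacent* if they differ in exactly one position. Functions on cells are also read as functions on tuples.

Each tuple in cell $u$ is true independently with probability $p(u)$. Each true tuple independently goes to the train set with a fixed probability $\rho\in(0,1)$, and otherwise to the test set. Let $\pi$ be the distribution on tuples proportional to $p$. "With high probability" (w.h.p.) means with probability tending to 1 as $M\to\infty$.

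A *core* is a set of tuples $\mathcal C^\alpha$ on which $p=1$, where $\mathcal C$ is a nonempty union of types. The *noise share* is the $\pi$-probability of lying outside the core. A *core query* has $x$ in the core.

**Samplers.** A *sampler* is a random vector $(n_1,\dots,n_\alpha)$ of nonnegative integers whose law is invariant under permuting positions. We require $\bar n=\mathbb E\,n_1>0$ and $J=\sum_i n_i\le J_{\max}$ for a constant $J_{\max}$. Given $x^0$, the sampler corrupts position $i$ with $n_i$ independent uniform entities, one at a time. This gives negatives $x^1,\dots,x^J$, which are not filtered for truth.

The sampler *pools* if $\Pr[n_1>0,\ n_2>0]>0$. The sampler of Fatemi et al. has all $n_i=N$, so it pools. Choosing a position independently for each of two or more negatives also pools.

The loss of one draw is
$$\ell=\log\sum_{j=0}^{J}\exp\big(\phi(x^j)-\phi(x^0)\big).$$
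The *training loss* $\hat{\mathcal L}(\phi)$ is $\mathbb E\,\ell$ for $x^0$ uniform in the train set and fresh negatives. The *population loss* $\mathcal L(\phi)$ uses $x^0\sim\pi$ instead.

**Models.** A *model* is a set $\mathcal F$ of scores for each $M$. It is *admissible* if two conditions hold.

1. It contains every m-DistMult score of dimension 8, that is, every $\sum_{s=1}^8 r_s\prod_i f_s(x_i)$.
2. All its scores have the form $\sum_{s=1}^d\prod_i f_{s,i}(x_i)$, where $d=o(M^{\alpha-1}/\log M)$.

Within this bound on the dimension $d$, the following models from Fatemi et al. [2020] are admissible.

- m-DistMult and m-CP with $d\ge8$.
- HSimplE with $d\ge8\alpha$ a multiple of $\alpha$. Embeddings of period $d/\alpha$ are unaffected by its shifts.
- HypE with feature maps of size at least 8. Give every position the filter $(1,0,\dots,0)$, and let the projection keep eight features.

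The infimum of the loss need not be attained. We therefore call $\phi\in\mathcal F$ *$\xi$-optimal* if $\hat{\mathcal L}(\phi)\le\inf_{\mathcal F}\hat{\mathcal L}+\xi$.

## 4 Knowledge Hypergraph Completion: Proposed Worlds

Our method is to choose the wrong score first and then solve for a world that teaches it.

Give each cell a weight $q\ge0$. Call the cell *live* if $q>0$ and *dead* otherwise. Consider the walk on live tuples that draws the negatives of its current tuple $x^0$ and moves to $x^j$ with probability
$$\sigma_j=q(x^j)\Big/\sum_{j'=0}^Jq(x^{j'}),\qquad 0\le j\le J.$$
We call $(p,q)$ *balanced* if $p$ and $q$ have the same support, the live cells are connected under adjacency, and $\pi$ is stationary for this walk.

Let $\hat\sigma$ be the softmax of $\phi$ on $x^0,\dots,x^J$, and let $\Delta=\phi-\log q$ on live tuples. For live $x^j$ we have $\log(\sigma_j/\hat\sigma_j)=\log\sigma_0+\ell-\Delta(x^j)+\Delta(x^0)$. Averaging with weights $\sigma_j$ gives
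$$\ell=-\log\sigma_0+\sum_{j\text{ live}}\sigma_j\big(\Delta(x^j)-\Delta(x^0)\big)+\mathrm{KL}(\sigma\Vert\hat\sigma).\tag{1}$$
For a balanced pair, the middle term has mean zero. Hence
$$\mathcal L(\phi)=\mathcal L^*+\mathbb E\,\mathrm{KL}(\sigma\Vert\hat\sigma),\qquad \mathcal L^*=\mathbb E[-\log\sigma_0].$$
The objective thus asks for $\phi=\log q$ up to a constant, even when $p$ orders the tuples differently.

In each world below we specify $\mu$ and $q$. We then take the $p$ that makes $(p,q)$ balanced, scaled to equal 1 on the core. Both worlds contain *decoys*: corruptions of core tuples that have larger weight than the core but smaller probability.

**The parity world.** There are four types. Types $c^+$ and $c^-$ each have proportion $(1-\beta)/2$, and types $y^+$ and $y^-$ each have proportion $\beta/2$. The live cells form two classes. The core consists of the cells that use only $c^\pm$, and has weight 1. The decoy cells have exactly one entry $y^\pm$ and a positive product of signs. Their weight $w$ is slightly above 1.

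The parity condition gives a decoy fewer live neighbors than a core tuple. For $\alpha=6$, $N=10$ and small $\beta$, decoys that are true with probability below $0.6$ already outweigh certain facts.

**The ladder world.** This world makes the probability of a decoy arbitrarily small. Its parameters are an integer $k\ge1$, a constant $\Lambda$, and a small rational $t>0$. Put $m=t^{k+1}$. The types are $c=b_0,b_1,\dots,b_k,a,y,h$, with
$$\mu(b_j)=mt^{-j},\qquad\mu(a)=t,\qquad\mu(y)=m^3.$$
All remaining entities have type $h$. Write $[r,s]$ for the class of rearrangements of the cell $(r,s,c,\dots,c)$. The live classes are as follows.

| Class | Weight $q$ | Role |
|---|---|---|
| $O=[c,c]$ | $1$ | core |
| $H_j=[h,b_j]$, $0\le j\le k$ | $mt^{2j+1}$ | rungs of the ladder |
| $U=[a,b_k]$ | $\Lambda m^2/t^2$ | foot of the ladder |
| $W=[y,b_k]$ | $2$ | link from $U$ to the decoys |
| $Y=[y,c]$ | $2$ | decoys |

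As $t\to0$, each rung multiplies the overestimate $q/p$ by $1/\lambda$, where
$$\lambda=\frac1{\bar n}\,\mathbb E\Big[\frac{n_2}{1+n_1}\Big]\in(0,1].$$
We have $\lambda<1$ exactly when the sampler pools, and $\lambda=1/(N+1)$ for the sampler of Fatemi et al. The classes $U$ and $W$ tie the decoys more tightly to the foot of the ladder than to the core, so the decoys are overestimated too.

**Theorem 1 (Collapse).** *Fix $\alpha\ge2$, a pooling sampler and $\varepsilon\in(0,1/2]$. There are a block world with a core and noise share at most $\varepsilon/2$, and constants $\xi,\eta>0$, such that for every admissible model the following hold w.h.p.*

*(a) The indicator of the core, an m-DistMult score of dimension one, has Hit@1 at least $1-\varepsilon$.*

*(b) Every $\xi$-optimal score gives rank at least $\eta M$ to at least a fraction $1-\varepsilon$ of the test queries. Its MRR is therefore at most $\varepsilon+1/(\eta M)$.*

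*The world can be chosen as a parity world with $\eta\ge\kappa\varepsilon$, where $\kappa>0$ depends only on $\alpha$ and the sampler. Alternatively, it can be chosen as a ladder world with $p\le\varepsilon$ outside the core.*

*Proof sketch.* We solve the stationarity equations of both worlds and approximate $\log q$ in dimension 8. A truncated form of (1) carries the conclusion over to the train set. Complete proofs of all theorems are in the Supplementary Material.

The bound on the dimension is generous: at dimension $M^{\alpha-1}$, m-CP contains every score and can memorize the train set.

### 4.1 Depth of the Collapse

In the parity world, a noise share of order $\varepsilon$ pushes core facts down to rank $\Omega(\varepsilon M)$. This is the worst possible up to a logarithm.

**Theorem 2 (Depth).** *Fix any sampler. There is a constant $C_0$, depending only on $\alpha$, $\rho$ and the sampler, with the following property. Take any block world with a core and noise share at most $\varepsilon\in(0,1/2]$, and any admissible model. Then w.h.p. every $\varepsilon$-optimal score has mean rank at most $C_0\,\varepsilon\log(1/\varepsilon)\,M$ on the core test queries.*

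### 4.2 Objective Function without Pooling

A sampler stops pooling if it picks one position for each softmax. This change removes the collapse from our worlds.

**Theorem 3 (Recovery).** *Take either world from Theorem 1, and train an admissible model with a sampler that does not pool.*

*(a) For every $\zeta>0$ there is $\xi>0$ such that w.h.p. every $\xi$-optimal score has mean rank at most $\zeta M$ on the core test queries.*

*(b) For every $\xi>0$, w.h.p. some $\xi$-optimal score has Hit@1 at least $1-\varepsilon$.*

## 5 Conclusions

The expressivity theorem for HSimplE and HypE cannot be improved to any positive worst-case guarantee on MRR for the near-minimizers of their loss, even on worlds that are nearly one-dimensional. The cause is the pooling of positions, which is easy to avoid. The constants of the ladder world are extreme, although those of the parity world are mild. Two questions remain. How large is the bias on real knowledge bases? Does the collapse persist when training facts are filtered from the negatives?

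## Supplementary Material

### World Creation

We first write stationarity in terms of cells. Let $u,v$ be adjacent live cells that differ in position $i$. Draw the negatives of a tuple in $u$, omit one of those in position $i$, and let $R$ be the total weight of the rest. Draws with $n_i=0$ contribute zero below. Define
$$K(u,v)=\mu(u)\mu(v_i)\frac{q(u)q(v)}{q(u)+q(v)},\qquad
\theta(u,v)=\frac1{\bar n}\,\mathbb E\Big[n_i\,\frac{q(u)+q(v)}{q(u)+q(v)+R}\Big].$$
The *conductance* $K$ is symmetric, and $0<\theta\le1$. Neither depends on $M$.

The walk moves from $x\in u$ to a given $x[i\to e]\in v$ with probability
$$\frac1M\,\mathbb E\Big[\frac{n_i\,q(v)}{q(u)+q(v)+R}\Big].$$
Moves within a cell are symmetric. So, with $g=p/q$, the distribution $\pi$ is stationary if and only if every set $X$ of live cells satisfies
$$\sum_{u\in X,\ v\notin X}K(u,v)\big[\theta(u,v)g(u)-\theta(v,u)g(v)\big]=0,\tag{2}$$
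where the sum is over adjacent live pairs. These are the stationarity equations of a finite chain with rates $K\theta$. If the live cells are connected, they have a positive solution $g$ that is unique up to scale.

**Lemma 1 (Parity world).** *For each pooling sampler there are $w>1$, $\delta<1$ and $\beta_0>0$ such that, for rational $\beta\in(0,\beta_0]$, the parity world has $p=1$ on the core, a constant $p\le\delta$ on the decoys, and noise share at most $\alpha\beta$.*

*Proof.* Corrupting any position of any core tuple gives a core tuple with probability $1-\beta$ and a decoy with probability $\beta/2$. So $\theta$ is symmetric between core cells, and it takes a single value $\theta_1$ on moves from the core to a decoy. Similarly, it takes a single value $\theta_2$ on the reverse moves. No two decoy cells are adjacent. Thus $g=1$ on the core and $g=\theta_1/\theta_2$ on the decoys make every term of (2) vanish. The decoys have $p=w\theta_1/\theta_2$.

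This expression is continuous in $(w,\beta)$. At $(1,0)$,
$$\bar n\theta_1=\mathbb E\frac{2n_1}{1+J},\qquad \bar n\theta_2=\mathbb E\frac{2n_1}{1+n_1+Z},$$
where $Z$ is binomial with $J-n_1$ trials and success probability $1/2$. Pooling gives $\theta_1<\theta_2$, so continuity provides $w$, $\delta$ and $\beta_0\le1/2$. The ratio of noise mass to core mass is at most $\alpha\beta/(2(1-\beta))\le\alpha\beta$. ∎

When all $n_i=N$, Jensen's inequality bounds $\theta_1/\theta_2$ at $(1,0)$ by $((\alpha+1)N+2)/(2\alpha N+2)$. This equals $36/61$ in the example of Section 4.

**Lemma 2 (Ladder world).** *For each pooling sampler and $\varepsilon\in(0,1/2]$ there are $\Lambda,k,t$ such that $p$ is constant on each class, $p\le\varepsilon$ outside the core, and the noise share is at most $\varepsilon/2$.*

*Proof.* Set $\Lambda=4/\varepsilon$, and choose $k\ge1$ with $\alpha^2\Lambda\lambda^k<\varepsilon/2$. Keep these fixed and let $t\to0$. By uniqueness and the symmetry of the sampler, $g$ is constant on each class. We normalize $g(O)=1$.

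*Conductances.* Two distinct classes contain adjacent cells exactly when their labels share a type. If the labels are $\{r,s\}$ and $\{r',s\}$, each adjacent pair has $\mu(u)\mu(v_i)=m^{\alpha-2}\mu(r)\mu(r')\mu(s)$. There are $\alpha$ such pairs if $s=c$, and $\alpha(\alpha-1)$ otherwise. The table lists all adjacent classes with their total conductance divided by $\alpha m^{\alpha-2}$.

| Classes | Conductance |
|---|---|
| $O,H_0$ | $\Theta(m^3t)$ |
| $H_j,H_l$ with $j<l$ | $\Theta(m^3t^{\,l-j+1})$ |
| $H_k,U$ | $\Theta(m^3t)$ |
| $Y,W$ | $\Theta(m^4t)$ |
| $O,Y$ | $\frac23m^5$ |
| $U,W$ | $(1+o(1))(\alpha-1)\Lambda m^5$ |
| $H_0,Y$ and $H_k,W$ | $o(m^5)$ |

*Limits of $\theta$.* With probability $1-O(t)$, all the negatives counted in $R$ insert an entity of type $h$. The integrand defining $\theta$ is bounded, so only this event matters in the limit.

Suppose that $u$ lies in $O$, $Y$, $W$ or $U$. Inserting $h$ gives either a dead cell or a rung of weight $o(q(u))$. Hence $\theta(u,v)\to1$.

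Now suppose that $u\in H_j$. Inserting $h$ gives $u$ itself in the position that already holds $h$, and a dead cell in any other position. If $v\in H_l$ with $l>j$, then $q(v)=o(q(u))$ and the move changes a position other than that of $h$. Hence $\theta(u,v)\to\lambda$. Every other live neighbor $v$ has $q(u)=o(q(v))$, so $\theta(u,v)\to1$.

*Boundedness of $g$.* For small $t$, all values of $\theta$ lie in $[\lambda/2,1]$. Let $g'>g''$ be consecutive values of $g$. Applying (2) to $X=\{g\ge g'\}$ gives $\lambda g'/2\le g''$. There are $k+5$ classes, so $g\le(2/\lambda)^{k+4}$. In (2), we may therefore divide by the largest crossing conductance and discard terms of smaller order.

*Solving the equations.* We apply (2) to the following sets.

- For $X=O$, the pair $O,H_0$ dominates. So $g(H_0)\to1$.
- For $X=O\cup H_0\cup\dots\cup H_{j-1}$ with $1\le j\le k$, the pair $H_{j-1},H_j$ dominates. So $g(H_j)=\lambda g(H_{j-1})+o(1)$, and $g(H_j)\to\lambda^j$.
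- For $X=U$, the pair $H_k,U$ dominates. So $g(U)\to\lambda^k$.
- For $X=Y$, the pair $Y,W$ dominates. So $g(W)=g(Y)+o(1)$.
- For $X=Y\cup W$, the two pairs of order $m^5$ dominate. So $\frac23(g(Y)-1)+(\alpha-1)\Lambda(g(Y)-\lambda^k)\to0$.

It follows that $p(Y)$ and $p(W)$ both tend to
$$2\cdot\frac{2/3+(\alpha-1)\Lambda\lambda^k}{2/3+(\alpha-1)\Lambda}\ \le\ \frac2\Lambda+2\lambda^k\ <\ \varepsilon.$$
Also $p(H_j)\to0$ and $p(U)\to0$, because their weights tend to 0.

Relative to the core, a class $[r,s]$ has mass at most $\alpha^2\mu(r)\mu(s)\,p([r,s])/m^2$. This bound is $O(t^{j+1})$ for $H_j$ and $O(m)$ for $Y$ and $W$. For $U$, it tends to $\alpha^2\Lambda\lambda^k<\varepsilon/2$. Any small enough rational $t$ now works. ∎

**Lemma 3 (Dimension eight).** *In either world, let $\psi$ be constant on each live class and zero on dead cells. Then $\psi$ is a limit of m-DistMult scores of dimension 8 that depend only on cells.*

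*Proof.* We use the standard finite-difference construction from border rank. For a function $f$ on types, let $\Pi[f](u)=\prod_if(u_i)$. Let $\chi$ be the indicator of the core types, so that $\Pi[\chi]$ is the indicator of the core. Define
$$D[f_0;f](u)=\sum_if(u_i)\prod_{j\ne i}f_0(u_j),\qquad D_2[f,f'](u)=\sum_{i\ne j}f(u_i)f'(u_j)\prod_{l\ne i,j}\chi(u_l).$$
As $z\to0$, these are the respective limits of
$$\frac{\Pi[f_0+zf]-\Pi[f_0]}z\quad\text{and}\quad\frac{\Pi[\chi+zf+zf']-\Pi[\chi+zf]-\Pi[\chi+zf']+\Pi[\chi]}{z^2}.$$

In the parity world, let $s$ give the sign of a type. The indicator of the decoys is $\frac12D[\chi;1-\chi]+\frac12D[s\chi;s(1-\chi)]$. So four products suffice.

In the ladder world,
$$\begin{aligned}\psi={}&\psi(O)\Pi[\chi]+D\big[\chi;\ \psi(H_0)\mathbf 1_h+\psi(Y)\mathbf 1_y\big]\\&+D_2\Big[\mathbf 1_h,\ \sum_{j\ge1}\psi(H_j)\mathbf 1_{b_j}\Big]+D_2\big[\psi(U)\mathbf 1_a+\psi(W)\mathbf 1_y,\ \mathbf 1_{b_k}\big].\end{aligned}$$
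The product $\Pi[\chi]$ is shared, so $1+1+3+3=8$ products suffice. ∎

### From the Population to the Train Set

Let $\mathcal L_T$ and $\hat{\mathcal L}_T$ be the losses with $\ell$ replaced by $\min(\ell,T)$. We abbreviate $\mathrm{KL}(\sigma\Vert\hat\sigma)$ to $\mathrm{KL}$.

**Lemma 4 (Uniform convergence).** *For any block world with $p\not\equiv0$, any admissible model and any fixed $T$, we have $\sup_{\mathcal F}|\hat{\mathcal L}_T-\mathcal L_T|\to0$ in probability.*

*Proof.* Fix $\zeta>0$. As a function of the differences $\phi(x^j)-\phi(x^0)$, the quantity $\min(\ell,T)$ extends continuously to $[-\infty,\infty]^J$. It is therefore determined to within $\zeta$ by comparing each difference with a fixed finite set of thresholds.

Over all tuples and corruptions, these comparisons are the signs of $\Theta(M^{\alpha+1})$ polynomials of degree at most $\alpha$ in the $\alpha dM$ variables $f_{s,i}(e)$. We use the bound of Warren [1968], in the form given by Goldberg and Jerrum [1995]: $Q$ real polynomials of degree at most $\alpha$ in $V\le Q$ variables realize at most $(8\mathrm e\alpha Q/V)^V$ patterns in $\{-,0,+\}^Q$. Here this is $\exp(O(dM\log M))=\exp(o(M^\alpha))$.

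Choose one score for each pattern. For such a score, the sum over training tuples of $\mathbb E[\min(\ell,T)\mid x^0]$ is a sum of $M^\alpha$ independent variables in $[0,T]$. Its mean is $\nu\mathcal L_T(\phi)$, where $\nu=\Theta(M^\alpha)$ is the expected size of the train set. By Hoeffding's inequality, it deviates by more than $\zeta\nu$ with probability $\exp(-\Omega(M^\alpha))$. Take a union bound over patterns, and note that the train set has size $(1+o(1))\nu$ w.h.p. The supremum is then at most $3\zeta+o(1)$ w.h.p. ∎

**Lemma 5 (Truncation).** *Let $(p,q)$ be balanced. There is a constant $C$ such that, for every $B\ge1$, some $T$ has the following property. Every score with $\mathcal L_T(\phi)\le\mathcal L^*+1$ satisfies*
$$\mathbb E\min(\mathrm{KL},1)\le\mathcal L_T(\phi)-\mathcal L^*+C/B.$$
*Neither $C$ nor $T$ depends on $M$.*

*Proof.* Let $S=\log((J_{\max}+1)q_{\max}/q_{\min})$, with the extremes taken over live cells, and let $T=2B+S+1$. Every live $x^j$, including $x^0$, satisfies
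$$\sigma_j\ge \exp(-S),\qquad \ell\ge\Delta(x^j)-\Delta(x^0)-S.\tag{3}$$
Implied constants below depend only on $\mu$, $p$, $q$ and the sampler.

We first show that $\Delta$ is concentrated. Define a *step* $(x,x')$ as follows. Fix live cells $u,v$ that agree outside position $i$, allowing $u=v$. Take $x$ uniform in $u$, and obtain $x'$ by placing a uniform entity of type $v_i$ in position $i$.

With probability bounded below, $x^0$ lies in $u$ and its first negative in position $i$ exists and lies in $v$. Conditional on this event, the pair is a step. By (3) and Markov's inequality,
$$\Pr[\Delta(x')-\Delta(x)>b]=O(1/b)\qquad\text{for }0<b\le B.$$
Indeed, for $b\ge2S$ the event forces $\min(\ell,T)\ge b/2$, and for smaller $b$ the bound is trivial. The reverse of a step is a step, so the same bound holds for $|\Delta(x')-\Delta(x)|$.

Independent uniform tuples from any two live cells can be joined by a bounded number of steps: follow a path of live cells, and then resample every coordinate. Hence $\Pr[|\Delta(x)-\Delta(z)|>B]=O(1/B)$ for independent $x,z\sim\pi$. Fixing a suitable $z$ gives an interval $I$ of length $2B$ with $\pi(\Delta\notin I)=O(1/B)$.

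Let $G$ be the event that $\Delta(x^j)\notin I$ for some live $x^j$, including $x^0$. On $G$, the walk moves to such a tuple with probability at least $\exp(-S)$. Its next state has law $\pi$, so $\Pr[G]=O(1/B)$.

Let $\bar\Delta$ be $\Delta$ clipped to $I$, and put
$$F=\sum_{j\text{ live}}\sigma_j\big(\bar\Delta(x^j)-\bar\Delta(x^0)\big).$$
Then $|F|\le2B$, and $\mathbb EF=0$ by stationarity. We claim that
$$\min(\ell,T)\ge-\log\sigma_0+F+\min(\mathrm{KL},1)-(2S+1)\mathbf 1_G.$$
The right side is always at most $T$. Outside $G$, it is at most $\ell$ by (1). On $G$, it is at most $F-S$. Since $F\le\max_{j\text{ live}}(\Delta(x^j)-\Delta(x^0))$, this is at most $\ell$ by (3). Taking expectations proves the lemma. ∎

Now take either world, and let $q$ be constant on classes. For $A\ge1$, Lemma 3 gives a score $\psi_A$ of dimension 8 that depends only on cells, lies within $1/A$ of $A+\log q$ on live cells, and lies within $1/A$ of 0 on dead cells.

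**Lemma 6 (What training learns).** *Take either world, an admissible model, and any sampler and class-constant $q$ for which $(p,q)$ is balanced.*

*(a) For every $\zeta>0$ there is $\xi>0$ such that w.h.p. every $\xi$-optimal $\phi$ satisfies*
$$\big|\exp(\phi(x')-\phi(x))-q(x')/q(x)\big|\le\zeta,\qquad x'=x[i\to e],$$
*for all but a fraction $\zeta$ of the triples $(x,i,e)$ with $x$ in the core.*

*(b) For every $\xi>0$ and every large enough fixed $A$, the score $\psi_A$ is $\xi$-optimal w.h.p.*

*Proof.* The value $\mathcal L(\psi_A)$ is independent of $M$ and tends to $\mathcal L^*$ as $A\to\infty$. For fixed $A$, the loss $\ell$ of $\psi_A$ is bounded, so Lemma 4 gives $\hat{\mathcal L}(\psi_A)\to\mathcal L(\psi_A)$ in probability.

In the other direction, Lemma 5 implies $\mathcal L_T(\phi)\ge\mathcal L^*-C/B$ for every score. Since $\hat{\mathcal L}\ge\hat{\mathcal L}_T$ and $B$ is arbitrary, Lemma 4 shows that $\inf_{\mathcal F}\hat{\mathcal L}\to\mathcal L^*$ in probability. This proves (b).

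For (a), let $\xi\le1/2$ and choose $B$ with $C/B\le\xi$. W.h.p. every $\xi$-optimal score has $\mathcal L_T(\phi)\le\mathcal L^*+2\xi$, and hence $\mathbb E\min(\mathrm{KL},1)\le3\xi$.

By Pinsker's inequality and the lower bound on $\sigma_0$ in (3), there is $\zeta'\in(0,1)$ such that $\mathrm{KL}\le\zeta'$ implies $|\hat\sigma_j/\hat\sigma_0-\sigma_j/\sigma_0|\le\zeta$ for all $j$. These two ratios are the quantities compared in (a). The event $\mathrm{KL}>\zeta'$ has probability at most $3\xi/\zeta'$.

Condition on $x^0$ lying in the core and on $n_i>0$, and consider the first negative in position $i$. The exceptional fraction is at most
$$\frac{3\xi}{\zeta'\,\pi(\text{core})\Pr[n_1>0]},$$
which is at most $\zeta$ for small $\xi$. ∎

### Theorems

We use two consequences of the law of large numbers. The fraction of test facts outside the core converges in probability to the noise share. Also, w.h.p. the test set contains at least a fraction $(1-\rho)/2$ of the core. So the mean of any nonnegative quantity over the core test queries is at most $2/(1-\rho)$ times its mean over all core queries, even if the quantity depends on the train set.

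**Proof of Theorem 1.** For the parity world, use Lemma 1 with a rational $\beta\in[\beta_1\varepsilon/2,\beta_1\varepsilon]$, where $\beta_1=\min(\beta_0,1/(2\alpha))$. Set $\gamma=\beta/2$. For the ladder world, use Lemma 2 and set $w=2$, $\delta=\varepsilon$ and $\gamma=\mu(y)$.

In both cases, the noise share is at most $\varepsilon/2$. Each core query has $\gamma M$ decoys of weight $w>1$, and each decoy is true with probability at most $\delta<1$. Put $\eta=(1-\delta)\gamma/3$. In the parity world, $\eta\ge\kappa\varepsilon$ with $\kappa=(1-\delta)\beta_1/12$.

(a) Every false tuple lies outside the core. So the indicator of the core gives rank 1 to every core query, and w.h.p. these form at least a fraction $1-\varepsilon$ of the test queries.

(b) By Hoeffding's inequality and a union bound, w.h.p. every core query has at least $2\eta M$ false decoys. Apply Lemma 6(a) with
$$\zeta<\min\{w-1,\ \varepsilon\eta(1-\rho)/8\}.$$
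A decoy whose triple is not exceptional scores strictly above the core fact.

By Markov's inequality, at most a fraction $\zeta/\eta$ of the core queries have more than $\eta M$ exceptional triples. These queries make up at most a fraction $\varepsilon/4$ of the core test queries. Every other core query has at least $\eta M$ false decoys ahead of its fact. The test queries outside the core add a fraction of at most $\varepsilon/2+o(1)$, so the total excluded fraction is below $\varepsilon$. ∎

**Proof of Theorem 2.** Implied constants in this proof depend only on $\alpha$, $\rho$ and the sampler. Let $\mathcal L^0$ be the population loss of the noise-free world $p=\mathbf 1_{\text{core}}$. With $q=\mathbf 1_{\text{core}}$, all values of $\theta$ are equal, so this pair is balanced. Its optimal value is
$$\mathcal L^{0*}=\mathbb E\log(1+\text{number of negatives in the core}).$$

Let $\varepsilon'\le\varepsilon$ be the actual noise share. The score $\psi=\log(1/\varepsilon)\,\mathbf 1_{\text{core}}$ lies in $\mathcal F$, has bounded loss, and satisfies
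$$\mathcal L(\psi)\le(1-\varepsilon')(\mathcal L^{0*}+J_{\max}\varepsilon)+\varepsilon'\log\frac{J_{\max}+1}{\varepsilon}.$$
Every score has $\mathcal L_T(\phi)\ge(1-\varepsilon')\mathcal L^0_T(\phi)$. So by Lemma 4, for each fixed $T$, w.h.p. all $\varepsilon$-optimal scores have
$$\mathcal L^0_T(\phi)\le\mathcal L^{0*}+O(\varepsilon\log(1/\varepsilon)).$$
If this bound on the excess exceeds 1, the theorem is trivial for large $C_0$. Otherwise, apply Lemma 5 to the noise-free world, with $B$ so large that $C/B\le\varepsilon$. This gives $\mathbb E\min(\mathrm{KL},1)=O(\varepsilon\log(1/\varepsilon))$.

Suppose that a negative $x^j$ outside the core scores at least as high as $x^0$. Then
$$\|\sigma-\hat\sigma\|_1\ge\sigma_0-\hat\sigma_0+\hat\sigma_j\ge\sigma_0\ge\frac1{J_{\max}+1},$$
so $\mathrm{KL}=\Omega(1)$ by Pinsker's inequality. Condition on $n_i>0$ and consider the first negative in position $i$. It follows that a uniform corruption of a uniform core tuple lies outside the core and scores at least as high with probability $O(\varepsilon\log(1/\varepsilon))$.

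Only such corruptions can increase the rank. The mean rank over all core queries is thus at most $1+O(\varepsilon\log(1/\varepsilon))M$. Passing to the core test queries costs a factor of at most $2/(1-\rho)$. ∎

**Proof of Theorem 3.** If the sampler does not pool and $n_i>0$, then all negatives corrupt position $i$. The law of $R$ is then the same for the moves $u\to v$ and $v\to u$, so $\theta$ is symmetric. By (2), the pair $(p,p)$ is balanced. Since $p$ is constant on classes, Lemma 6 applies with $q=p$.

Outside the core we have $p\le\delta<1$. Apply Lemma 6(a) with a tolerance $\zeta'<1-\delta$. Every false corruption whose triple is not exceptional scores strictly below the core fact. The mean rank over the core test queries is thus at most $1+2\zeta'M/(1-\rho)$. Taking $\zeta'$ small proves (a).

For large $A$, the score $\psi_A$ is strictly higher on the core than anywhere else. It therefore gives rank 1 to every core query, and it is $\xi$-optimal w.h.p. by Lemma 6(b). This proves (b). ∎
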